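# A Riemannian Load Flow Method for Radial Distribution Networks That Stays Superlinear up to Voltage Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we strengthen the convergence theory of the Riemannian approximate Newton method of Heidarifar, Andrianesis and Caramanis for the radial Load Flow (LF) problem. We work under a checkable path condition that admits unequal R/X ratios and reverse power flows. With full steps, the method reaches the high-voltage solution to relative accuracy $\varepsilon$ within $\lceil\log_{3/2}(8/\delta)\rceil+\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations on a network of any size, where $\delta$ is the loading margin. A term of order $\log(1/\delta)$ is unavoidable for that method, whose rate drops to linear at voltage collapse. Our main contribution is an extrapolated variant that removes this term. Under the strict path condition, it converges whenever a solution exists, is superlinear even at collapse, and needs $O(\log\kappa+\log\log(1/\varepsilon))$ linear-time rounds. Here $\kappa$ bounds the network data and does not involve the margin.

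## I. Introduction

Distribution feeders increasingly carry power in both directions, and planning studies load them up to their limits. An LF method used in such studies should find the operating solution whenever it exists, with an effort that stays bounded as the limit is approached.

Heidarifar, Andrianesis and Caramanis [1] posed the branch flow model [2] as a least-squares problem on a manifold and proposed an approximate Newton method for it. Their main result [1, Props. 1 and 2] asserts descent and a local superlinear rate. It does not say whether a solution is reached, which one, or after how many iterations. The rate also requires a nonsingular Jacobian, which is lost at voltage collapse.

In the power systems literature, fixed-point analyses [3]–[5] give linear convergence under sufficient loading conditions. For a uniform R/X ratio, Dvijotham, Mallada and Simpson-Porco [6] give three methods that find the high-voltage solution exactly when a solution exists, without an iteration bound. Gan, Li, Topcu and Low [7] introduced a path condition, C1, for exactness of the conic relaxation, and verified it on standard feeders. Dai [8] recently derived an M-matrix factorization of the Jacobian under C1 at suitably regular operating points. Our hypothesis adapts C1, and our coordinates are an a priori counterpart of that factorization.

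Monotone convergence of Newton's method for convex systems is classical [9], [10]. Esparza, Kiefer and Luttenberger [11] obtain rates for positive polynomial systems by comparing the error with a vector that the Jacobian does not expand. We borrow this comparison. Their argument needs a Jacobian that increases along the iterates, a property that reverse flows destroy.

Longer steps and quadratic models are known to accelerate Newton's method near a singular root [12]–[14], and step multipliers have long been used in LF [15]. Our extrapolation belongs to this family. What we add is a global guarantee that is uniform across regular, nearly singular and singular instances.

Our contributions are threefold. First, we prove an iteration bound for the method of [1] that is independent of the network and allows reverse flows together with unequal R/X ratios (Theorem 1). Second, we introduce an extrapolated method that keeps this bound and also satisfies one that is independent of the loading margin (Theorem 2). Third, we show that the original method admits no margin-free bound of this kind (Proposition 2).

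Section II sets up the problem, and Section III analyzes the method of [1]. Section IV presents the proposed method, Section V compares the two, and Section VI concludes. All proofs are collected in the Appendix.

## II. LF on the Quadratic Equality Manifold

### A. Branch Flow Model

Node $0$ is the slack node, and the other nodes are $1,\dots,J$. Line $j$ ends at node $j$, and $i$ always denotes its upstream node. The lines leaving $j$ form the set $\mathcal J'(j)$. We write $n\succeq j$ if $n=j$ or $n$ is downstream of $j$.

We identify $\mathbb C$ with $\mathbb R^2$, with inner product $\langle\cdot,\cdot\rangle$. Inequalities are componentwise, $\|\cdot\|$ is the $\ell^1$ norm, and $\rho$ is the spectral radius.

Let $z_j\neq0$ be the impedance, $d_j$ the net complex demand, $S_j$ the sending-end flow, and $l_j,v_j$ the squared current and voltage magnitudes. The LF equations are
$$S_j=d_j+\sum_{c\in\mathcal J'(j)}S_c+z_jl_j,\tag{1}$$
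$$v_j=v_i-2\langle z_j,S_j\rangle+|z_j|^2l_j,\tag{2}$$
$$v_il_j=|S_j|^2.\tag{3}$$
We fix a voltage floor $\underline v\in(0,v_0]$. A *solution* satisfies (1)–(3) and $v\ge\underline v$. The LinDistFlow values $\hat S,\hat v$ solve (1)–(2) with $l=0$.

### B. Approximate Newton Method

We consider the fastest variant in [1]. Its Quadratic Equality (QE) manifold is defined by (3), and its cost $f$ is the sum of the squared mismatches in (1)–(2).

At a point $u$, the direction $\zeta$ is the tangent vector for which $u+\zeta$ satisfies (1)–(2). The next point is the retraction $\mathcal R_2^{\rm QE}$ of $u+\alpha\zeta$, which keeps $S,v$ and recomputes $l$ from (3). The initial point is the retracted LinDistFlow solution.

We use either *full steps*, $\alpha=1$, or the Armijo rule of [1]. For fixed $\beta,\sigma\in(0,1)$, that rule takes the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ for which the new cost is at most $(1-2\sigma\alpha)f(u)$.

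The model in [1] also has taps and shunts, which can be removed.

**Lemma 1.** *Suppose the model with taps and shunts has a no-load solution with positive voltages. An invertible linear change of variables turns it into (1)–(3), with modified $z$ and $d$. This change multiplies each $v_j$ by a positive constant and commutes with the direction and the retraction.*

For such networks, our hypotheses and initial point refer to the reduced model.

### C. Path Condition

**Assumption 1.** All $z_j\ge0$, and there are $b_j\in\mathbb R^2_+$ with $\hat S_j\ge-\underline v\,b_j$ such that the matrices $T_j=(I+2z_jb_j^T)^{-1}$ satisfy
$$T_j\cdots T_n\,z_n\ge0\qquad\text{for all }n\succeq j.\tag{4}$$
The product runs along the path from $j$ down to $n$. We call the assumption *strict* if both components in (4) are always positive.

Assumption 1 is in force throughout. It bounds reverse flows only, and places no upper limit on the loads.

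**Lemma 2.** *(a) Write $z_j=(r_j,x_j)$, $\tau=\max_j|r_j-x_j|/(r_j+x_j)$ and $c_j=\max\{0,-\mathrm{Re}\,\hat S_j,-\mathrm{Im}\,\hat S_j\}/\underline v$. If all $z_j\ge0$ and every path from the root satisfies*
$$2\tau\prod_{j\in\text{path}}\big(1+2c_j(r_j+x_j)\big)\le1+\tau,$$
*then Assumption 1 holds. It is strict if these inequalities are strict.*

*(b) Condition C1 of [7], with the common voltage floor $\underline v$, implies strict Assumption 1.*

For every $\underline v$, part (a) covers arbitrary injections under a uniform R/X ratio, as in [6], and arbitrary ratios without reverse flow. If all R/X ratios lie in $[1/2,2]$, it allows the product to be as large as 2.

### D. Monotone Coordinates

We parametrize the affine space (1)–(2) by
$$m_j=l_j+2\langle b_j,S_j-\hat S_j\rangle.$$
Since $S_j-\hat S_j=\sum_{n\succeq j}z_nl_n$, the map $l\mapsto m$ is nonnegative, triangular and invertible. We have $S=\hat S+s(m)$ and $v=\hat v-w(m)$, where $w_0=0$ and
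$$s_j=T_j\Big(z_jm_j+\sum_{c\in\mathcal J'(j)}s_c\Big),\qquad w_j=w_i+\Big\langle z_j,\ s_j+\sum_{c\in\mathcal J'(j)}s_c\Big\rangle.$$
By (4), the linear maps $s$ and $w$ have nonnegative coefficients.

Let $\Omega=\{m\ge0:v(m)\ge\underline v\}$, $y_j(m)=S_j/v_i$ and $p_j=y_j+b_j$. On $\Omega$,
$$v_ip_j\ge s_j(m)\ge0.\tag{5}$$
Define the *gaps* $g_j(m)=|S_j|^2/v_i-l_j$. For $y\in\mathbb C^J$, define the affine functions $g^y_j(m)=2\langle y_j,S_j\rangle-|y_j|^2v_i-l_j$. Then
$$g_j(m)-g_j^y(m)=v_i\,|y_j(m)-y_j|^2.\tag{6}$$
The linear part of $g^y$ is $-N(y)$, where $N(y)=I-H(y)$ and
$$(H(y)x)_j=2\langle y_j+b_j,s_j(x)\rangle+|y_j|^2w_i(x).$$
Thus $H(y)\ge0$ when $y\ge-b$. We write $H_m,N_m$ for these matrices at $y=y(m)$. By (6),
$$g(m+x)=g(m)-N_mx+R(m,x),\qquad R_j(m,x)=\frac{|s_j(x)+y_j(m)w_i(x)|^2}{v_i(m+x)}.\tag{7}$$

We identify $m$ with its retraction to the QE manifold. The tangent plane there is $l_j=2\langle y_j,S_j\rangle-|y_j|^2v_i$ with $y=y(m)$, so it meets (1)–(2) where $g^y=0$. The method of [1] is therefore
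$$m^0=0,\qquad m^{k+1}=m^k+\alpha_k\Delta(m^k),\qquad\Delta(m)=N_m^{-1}g(m).\tag{8}$$
Each $l_j$ occurs only in the equations with index $j$, so $f$ is a positively weighted sum of the $g_j^2$.

## III. Global Analysis of the Approximate Newton Method

Call $m\in\Omega$ a *relaxed point* if $g(m)\le0$. Every solution is a relaxed point. Call $m\in\Omega$ a *lower point* if $g(m)\ge0$ and $\rho(H_m)<1$. The next two statements follow the pattern of Kleinman's argument [10].

**Lemma 3.** *Suppose a solution exists. Let $y\ge-b$, $\rho(H(y))<1$, $m\ge0$ and $g^y(m)\ge0$. Then $m$ is a lower point and lies below every relaxed point.*

**Proposition 1.** *Suppose a solution exists. With full or Armijo steps, the iterates (8) are lower points and increase to a solution $m^*$, which is the least relaxed point. In particular, $m^*$ has the highest voltage at every node among all solutions. Each direction costs $O(J)$ arithmetic operations.*

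A star marks quantities at $m^*$. By (7), a full step changes the error $e=m^*-m$ into
$$e^+=N_m^{-1}R(m,e).\tag{9}$$
The following estimates do not require $H_m$ to increase with $m$.

**Lemma 4.** *Let $m$ be a lower point with $e\le MD$, where $M>0$ and $D\ge0$.*

*(a) If $N^*D\ge0$, then $e^+\le\frac23MD$.*

*(b) If $m^*+D$ is a relaxed point, then $N^*D\ge0$ and $e^+\le4M^2D$.*

We say that a solvable network has *margin* $\delta$ if it still has a solution after each $d_j$ is raised by $\delta z_j|\hat S_j|^2/\hat v_i$. This increment is $\delta$ times the estimated loss on line $j$.

**Theorem 1.** *Suppose the network has margin $\delta\in(0,1]$. Put $M_0=1/\delta$ and $M_{k+1}=\min\{\frac23M_k,\,4M_k^2\}$. With full steps,*
$$v^*\le v(m^k)\le(1+M_k)\,v^*.$$
*For $\varepsilon\le1/4$, the relative voltage error is at most $\varepsilon$ after*
$$\lceil\log_{3/2}(8/\delta)\rceil+\lceil\log_2\log_2(1/\varepsilon)\rceil$$
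*iterations.*

For example, with $\delta=0.01$ and $\varepsilon=10^{-6}$, 22 iterations suffice on every network satisfying Assumption 1.

## IV. Proposed Extrapolated Method

Feeders leaving the slack node are independent and can be solved separately. We therefore assume that line 1 is the only line leaving node 0. We also assume that Assumption 1 is strict.

Let $\kappa\ge2$ be an upper bound on $J$, $v_0$, $1/\underline v$, all $|z_j|$ and $|b_j|$, and all components in (4) and their reciprocals. One value of $\kappa$ serves for all demands with $\hat S\ge-\underline v\,b$.

### A. Algorithm

The method estimates the remaining error from the lengths of two consecutive steps. It takes a step slightly shorter than this estimate, corrects it with a full step, and keeps the better value in each coordinate. Below, $t_+=\max\{t,0\}$.

> **Algorithm 1: Extrapolated Approximate Newton Method**
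>
> Start from $m_0=0$. While $g(m_0)\ne0$, perform the following round.
>
> 1. Compute $m_1=m_0+\Delta(m_0)$ and $m_2=m_1+\Delta(m_1)$.
> 2. With $\nu_0=\|m_1-m_0\|$ and $\nu_1=\|m_2-m_1\|$, set
> $$\alpha=\frac{2\,(1-\nu_0^{1/4})_+}{1+\sqrt{(1-4\nu_1^2/\nu_0^2)_+}},\qquad m'=m_1+\alpha\,\Delta(m_1).$$
> 3. If $m'\in\Omega$ and $\rho(H_{m'})<1$, replace $m_0$ by the componentwise maximum of $m_2$ and $m''=m'+\Delta(m')$. Otherwise, replace $m_0$ by $m_2$.

The algorithm uses neither $\kappa$ nor $\delta$. The spectral test amounts to solving $N_{m'}x=\mathbf 1$ and checking that $x\ge0$.

### B. Convergence

From here on, $C$ denotes a power of $\kappa$ with an absolute exponent, which may change between occurrences. The next lemma shows that the Jacobian can degenerate in only one direction, uniformly over the demands.

**Lemma 5.** *Suppose a solution exists. For $m\in\Omega$, put $a_1=|p_1|/\kappa$, $a_j=|y_j|^2/\kappa^2$ for $j\ne1$, and $B=H_m-a\mathbf 1^T$. Then $B\ge0$.*

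*If $\|m-m^*\|\le1/C$, then $\rho(B)<1$ and the entries of $G=(I-B)^{-1}$ are at most $C$. With $h=Ga$, $\lambda=G^T\mathbf 1\ge\mathbf 1$ and $\chi=1-\|h\|$,*
$$N_mh=\chi a,\qquad\lambda^TN_m=\chi\mathbf 1^T,\qquad x=(\mathbf 1^Tx)\,h+GN_mx\ \text{ for all }x.\tag{10}$$
*Moreover, $\chi^*\ge0$ and $m^*\le Ch^*$.*

**Theorem 2.** *There is an absolute constant $c$ with the following property. Suppose a solution exists, possibly with singular Jacobian. Then Algorithm 1 is well defined, and each round costs $O(J)$ operations. Its point $m^{(k)}$ after $k$ rounds satisfies the following.*

*(a) The points $m^{(k)}$ increase to $m^*$. If the network has margin $\delta$, then $v(m^{(k)})\le(1+M_{2k})v^*$.*

*(b) For every $k$,*
$$\|m^*-m^{(k+1)}\|\le\kappa^c\,\|m^*-m^{(k)}\|^{5/4}.$$

*(c) For $\varepsilon\le1/4$, the relative voltage errors, the flow errors and $\|g\|$ are at most $\varepsilon$ once*
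$$k\ge c\,\big(\log_2\kappa+\log_2\log_2(1/\varepsilon)\big).$$

The bound in (c) can be evaluated without knowing whether the instance is solvable, which gives a decision procedure.

**Corollary 1.** *Run Algorithm 1 for the number of rounds in Theorem 2(c). Either it returns a point of $\Omega$ with $\|g\|\le\varepsilon$, or no solution exists.*

## V. Comparison on a Two-Node Network

Take $J=1$, $v_0=1$, $\underline v=1/4$, $z_1=e^{\imath\pi/4}$ and $d_1=z_1(1-\delta)/4$. Strict Assumption 1 holds with $b=0$, and we may take $\kappa=4$.

**Proposition 2.** *Let $0<\varepsilon\le\delta\le1/4$. This network has margin $\delta$. With any stepsizes in $(0,1]$, iteration (8) needs at least*
$$\tfrac12\log_2(1/\delta)+\log_2\ln(1/\varepsilon)-4$$
*steps to reach relative voltage error $\varepsilon$. For $\delta=0$, a full step exactly halves the error.*

Theorem 1 is thus of optimal order for the method of [1], and the superlinear rate stated there fails at collapse. For $\delta=\varepsilon$, that method needs $\Omega(\log(1/\varepsilon))$ steps, whereas Algorithm 1 needs $O(\log\log(1/\varepsilon))$.

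## VI. Conclusions and Future Research

In this paper, we replaced the local guarantee of [1] by a global, size-independent iteration bound. We then gave a variant whose doubly logarithmic dependence on the accuracy persists up to and including voltage collapse.

The results concern the QE manifold, require Assumption 1, and count exact arithmetic operations and root extractions. The full-step and extrapolated methods are monotone in voltages and flows; we do not claim that they decrease $f$ at every step. We have not optimized the constants in Theorem 2 or tested Algorithm 1 numerically. The second manifold of [1] and multi-phase networks remain open.

## Appendix: Proofs

We use the following Perron–Frobenius facts for a matrix $H\ge0$. The number $\rho(H)$ is nondecreasing in the entries and has a nonnegative left eigenvector. Also, $\rho(H)<1$ holds if and only if $(I-H)^{-1}$ exists and is nonnegative, and if and only if $(I-H)x>0$ for some $x\ge0$.

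### A. Proof of Lemma 1

With taps $t_j$ and shunts $Y_j$, the linear equations of [1] are
$$S_j=d_j+\sum_cS_c+t_j^2z_jl_j+Y_jv_j,\qquad v_j=v_i/t_j^2-2\langle z_j,S_j\rangle+t_j^2|z_j|^2l_j.$$
Let $\pi_j$ be the product of the $t_n^2$ on the path to $j$. Replacing $(v_j,l_j,z_j,Y_j)$ by $(\pi_jv_j,\,l_j/\pi_i,\,\pi_jz_j,\,Y_j/\pi_j)$ removes the taps.

Let $y_j^\circ$ be the no-load value of $S_j/v_i$, and put $\varrho_j=1-\bar z_jy_j^\circ$. The no-load equations give $|\varrho_j|^2=v_j^\circ/v_i^\circ>0$ and $y_j^\circ/\varrho_j=Y_j+\sum_cy_c^\circ$. Set
$$X_j=S_j-y_j^\circ v_i,\qquad L_j=l_j-2\langle y_j^\circ,S_j\rangle+|y_j^\circ|^2v_i.$$
Then $v_iL_j-|X_j|^2=v_il_j-|S_j|^2$, and substitution shows that the linear equations are equivalent to
$$v_j=|\varrho_j|^2v_i-2\langle z_j\varrho_j,X_j\rangle+|z_j|^2L_j,\qquad\frac{\bar\varrho_jX_j-z_jL_j}{\varrho_j}=d_j+\sum_cX_c.$$
Let $\omega_j$ be the product of the $\varrho_n$ on the path to $j$. We obtain (1)–(3) for
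$$v_j'=\frac{v_j}{|\omega_j|^2},\quad S_j'=\frac{\omega_i}{\bar\omega_i}X_j,\quad l_j'=|\omega_i|^2L_j,\quad z_j'=\frac{z_j}{\bar\omega_i\bar\omega_j},\quad d_j'=\frac{\omega_j}{\bar\omega_j}d_j.$$
This map carries the manifold and the affine space to their counterparts, so it preserves the direction. It preserves the retraction because $(S',v')$ depends only on $(S,v)$. Each gap is multiplied by a positive constant, so the original cost remains a positively weighted sum of squared gaps. ∎

### B. Proof of Lemma 2

We have $T_j=I-2z_jb_j^T/(1+2\langle b_j,z_j\rangle)$. In particular, $T_nz_n$ is a positive multiple of $z_n$.

(a) Take $b_j=c_j(1,1)$. For $k\in\mathbb R^2$ with $k_1+k_2>0$, let $\psi(k)=(k_1-k_2)/(k_1+k_2)$. The vector $(1+2\langle b_j,z_j\rangle)T_jk$ has the same component sum as $k$, and
$$\psi(T_jk)=\psi(k)+2\langle b_j,z_j\rangle\big(\psi(k)-\psi(z_j)\big).$$
So $T_j$ multiplies $|\psi|+\tau$ by at most $1+2c_j(r_j+x_j)$. Since $|\psi(z_n)|+\tau\le2\tau$, every vector in (4) has positive sum and $|\psi|\le1$. The strict case is the same.

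(b) Take $b_j=(-\hat S_j)_+/\underline v$ and $A_j=I-2z_jb_j^T$. Condition C1 states that $A_1\cdots A_{t-1}z_t>0$ for every downward path, here labelled $1,\dots,t$ with $t\ge1$. Now $T_j=A_j+z_jk_j^T$ with $k_j\ge0$, so
$$T_1\cdots T_{t-1}z_t=A_1\cdots A_{t-1}z_t+\sum_{n<t}(A_1\cdots A_{n-1}z_n)\,k_n^T(T_{n+1}\cdots T_{t-1}z_t).$$
This is positive by induction on $t$. ∎

### C. Proofs of Lemma 3 and Proposition 1

*Lemma 3.* Let $\tilde m$ be a relaxed point. By (6), $g^y(\tilde m)\le0$. Hence $N(y)(\tilde m-m)\ge0$, so $m\le\tilde m$. It follows that $m\in\Omega$ and $g(m)\ge0$.

Suppose $\rho(H_m)\ge1$, and put $y^t=(1-t)y+t\,y(m)\ge-b$. For some $t\in(0,1]$ we have $\rho(H(y^t))=1$, with a left eigenvector $\mu\ge0$. The function $\mu^Tg^{y^t}$ is then constant. It is nonpositive at $\tilde m$, while by (6) its value at $m$ is
$$\mu^Tg^y(m)+(2t-t^2)\sum_j\mu_jv_i|y_j(m)-y_j|^2.$$
Thus $y^t_j=y_j$ whenever $\mu_j>0$. Row $j$ of $H$ depends only on $y_j$, so $\mu^TH(y)=\mu^T$, a contradiction. ∎

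*Proposition 1.* The matrix $H(0)$ is triangular, with diagonal entries $2\langle b_j,z_j\rangle/(1+2\langle b_j,z_j\rangle)<1$. Lemma 3 with $y=0$ shows that $m^0=0$ is a lower point.

Let $m$ be a lower point and $y=y(m)$. Then $\Delta(m)\ge g(m)\ge0$, and $g^y(m+\alpha\Delta)=(1-\alpha)g(m)\ge0$ for $\alpha\in[0,1]$. By Lemma 3, $m+\alpha\Delta$ is a lower point below every relaxed point. So the iterates converge and the directions are bounded.

It remains to see that $g(m^k)\to0$. For full steps, this follows from $0\le g(m^k)\le m^{k+1}-m^k$. For Armijo steps, (7) gives $g(m^k+\alpha\Delta)=(1-\alpha)g(m^k)+O(\alpha^2)$, uniformly in $k$. If $f$ stayed above a positive constant, all sufficiently small $\alpha$ would be accepted, uniformly in $k$. Then $f$ would decrease geometrically, a contradiction.

For the cost, consider the linear system restricted to the lines $n\succeq j$, with $v_i$ as a parameter. Its matrix is $I-H'$, where $H'$ arises from a principal submatrix of $H_m$ by replacing each form $w_n$ by $w_n-w_i$. Thus $H'\ge0$ and $\rho(H')\le\rho(H_m)<1$. Consequently $S_j$ is an affine function of $v_i$, obtained from those of the child lines by a nonsingular $4\times4$ system. One backward and one forward sweep give the direction. ∎

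### D. Proof of Lemma 4

Write $H=H_m$, $N=N_m$, $g=g(m)$ and $R=R(m,e)$. Then $0\le e\le m^*$ and
$$Ne=g+R,\qquad N^{-1}g=e-e^+,\qquad N^{-1}R=e^+.$$
Set $0/0=0$. For a fixed line $j$, the symbols $y,p,b,s$ denote either of the two real components of $y_j,p_j,b_j,s_j$, and $\sum'$ sums over these two. We abbreviate $w=w_i$, $v=v_i(m)$ and $v^*=v_i^*$.

**(a)** Let $\eta=y^*-y=p^*-p$. Then $v^*\eta=s(e)+yw(e)$ and $R_j=\sum'v^*\eta^2$. The relations $Ne=g+R$ and $N^*D\ge0$ become
$$e_j=g_j+{\sum}'\big[(p+p^*)s(e)+yy^*w(e)\big],\qquad D_j\ge{\sum}'\big[2p^*s(D)+y^{*2}w(D)\big].\tag{11}$$

As in Picone's identity, we test with $Z_n=e_n^2/D_n\le Me_n$. Put $t=e_j/D_j\in[0,M]$, so that $Z_j=2te_j-t^2D_j$. For all real $k,k'$ we have $2kk'e\le k^2Z+k'^2D$. Applying $w$ gives
$$2tyy^*w(e)-t^2y^{*2}w(D)\le y^2w(Z).$$
If $p^*>0$, applying $s$ gives
$$2t(p+p^*)s(e)-2t^2p^*s(D)\le\Big(2p+\frac{\eta^2}{2p^*}\Big)s(Z)\le2p\,s(Z)+\frac M2v^*\eta^2.$$
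The last step uses $s(Z)\le Ms(m^*)\le Mv^*p^*$, from (5). If $p^*=0$, then $s(e)=0$ by (5), and the outer inequality still holds.

Combining these bounds with (11) yields $NZ\le2Mg+\frac M2R$. Hence $Z\le2M(e-e^+)+\frac M2e^+$, that is,
$$\tfrac32Me^+\le2Me-Z\le M^2D.$$

**(b)** Let $\tilde m=m^*+D$. By (7), $N^*D=R(m^*,D)-g(\tilde m)\ge0$. Put
$$E=e+D,\qquad\tilde R=R(m,E),\qquad\tilde v=v_i(\tilde m),\qquad\theta=\frac M{1+M}.$$
Then $NE\ge\tilde R\ge0$ by (7), and $t_n=e_n/E_n$ lies in $[0,\theta]$.

Let $Y_n=t_n^2E_n$. For the fixed line $j$, let $X_n=(t_n-t_j)^2E_n$ and $V_j=(HX)_j$. Since $X_j=0$ and $X=Y-2t_je+t_j^2E$,
$$V_j=-(NX)_j\le\big(N(2\theta e-Y)\big)_j.$$
This holds for every $j$, so
$$N^{-1}V\le2\theta e-Y\le\theta^2E.\tag{12}$$

We claim that, in each component,
$$\big(s(e)+yw(e)\big)^2\le2\theta^2\big(s(E)+yw(E)\big)^2+2v\big(p\,s(X)+y^2w(X)\big).\tag{13}$$
This is immediate if $y\ge0$, $s(E)=0$ or $w(E)=0$. Otherwise, put $\phi=s(e)/s(E)$, $\phi'=w(e)/w(E)$ and $k=\min\{s(E),|y|w(E)\}$. As $\phi,\phi'\in[0,\theta]$,
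$$|s(e)+yw(e)|\le\theta\,|s(E)+yw(E)|+k\,|\phi-\phi'|.$$
In this component, $b\tilde v\ge-\hat S_j\ge-S_j(m)=|y|v$. Hence $p\tilde v\ge|y|w(E)$, and so $k^2\le p\tilde v\,s(E)$. Jensen's inequality now gives
$$k^2(\phi-t_j)^2\le\tilde v\,p\,s(X),\qquad k^2(\phi'-t_j)^2\le w(E)\,y^2w(X).$$
By Cauchy–Schwarz and $\tilde v+w(E)=v$, we get $k^2(\phi-\phi')^2\le v\,(p\,s(X)+y^2w(X))$. This proves (13).

Finally, $\tilde v\le v^*$ and $v\le v^*+Mw(D)\le(1+M)v^*$. Summing (13) over the components gives $R\le2\theta^2\tilde R+2(1+M)V$. By (12) and $E\le(1+M)D$,
$$e^+\le2\theta^2(2+M)E\le4M^2D.\qquad∎$$

### E. Proof of Theorem 1

The increments in the definition of the margin are $\delta z_jg_j(0)$. Let $(S',l',v')$ be a solution for the raised demands. Let $\tilde m$ be the point of the original affine space with $l=l'+\delta g(0)$. It has flows $S'$ and voltages at least $v'$. Thus $\tilde m\in\Omega$ and $g(\tilde m)\le-\delta g(0)$.

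The gaps are convex on $\Omega$, so $\tilde m/(1+\delta)$ is a relaxed point. Proposition 1 gives $(1+\delta)m^*\le\tilde m$. With $D=\tilde m-m^*$, the initial error is therefore at most $D/\delta$.

Lemma 4 gives $m^*-m^k\le M_kD$, and $w(D)\le v^*$ gives the voltage bound. After $\lceil\log_{3/2}(8/\delta)\rceil$ steps, $4M_k\le1/2$. From then on, $4M_{k+1}\le(4M_k)^2$. ∎

### F. Proof of Lemma 5

*Uniform bounds.* For $x\ge0$, each component of $s_j(x)$ lies between $\kappa^{-1}$ and $\kappa$ times $\sum_{n\succeq j}x_n$. Also $z_j\ge T_jz_j\ge\kappa^{-1}(1,1)$. Hence
$$\kappa^{-2}\|x\|\le w_j(x)\le C\|x\|\qquad(j\ge1,\ x\ge0).\tag{14}$$
It follows that $B\ge0$, and that $(Bx)_j\ge2\langle p_j,s_j(x)\rangle$ for $j\ne1$ and $x\ge0$.

From $\hat S\ge-\underline v\,b$ we get $\hat v\le C$, and then $\hat v>0$ gives $|\hat S_j|\le C$. By (14), $\|m\|\le C$ on the convex set $\Omega$. So $y$ and the first three derivatives of $g$ are bounded by $C$ on $\Omega$, and $a,B$ are $C$-Lipschitz there.

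*Bound on $G$.* The identities (10) follow from $N_m=I-B-a\mathbf 1^T$ whenever $\rho(B)<1$. At a lower point, $\rho(B)<1$ and $\lambda^T=\chi\mathbf 1^TN_m^{-1}$. Thus $\chi>0$, that is, $\lambda^Ta<1$.

Every entry satisfies $B_{jn}\le H(0)_{jn}+C\sqrt{a_j}$. Using $\lambda^T=\mathbf 1^T+\lambda^TB$ and Cauchy–Schwarz,
$$\lambda^TN(0)\le\Big(1+C\sum_j\lambda_j\sqrt{a_j}\Big)\mathbf 1^T\le\big(1+C\sqrt{\|\lambda\|}\big)\mathbf 1^T.$$
The matrix $N(0)^{-1}$ is the map $l\mapsto m$, whose entries lie in $[0,C]$. Hence $\|\lambda\|\le C(1+\sqrt{\|\lambda\|})$. So $\|\lambda\|\le C$, which bounds the entries of $G$.

Passing to the limit along (8) gives $0\le G^*\le C$ and $\chi^*\ge0$. For $m\in\Omega$ within $1/C$ of $m^*$, we have $\lambda^{*T}(I-B)\ge\frac12\mathbf 1^T$. Therefore $\rho(B)<1$ and $\lambda\le2\lambda^*$ there.

*Bound on $m^*$.* In this paragraph all quantities are taken at $m^*$. We have $h\ge a$. By (5), $m_1^*\le\kappa|s_1(m^*)|\le Ca_1$.

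For $j\ne1$, we have $l_j=v_i|y_j|^2\le Ca_j$, and so $s_j(m^*)=\sum_{n\succeq j}z_nl_n\le Cs_j(h)$. We compare
$$m_j^*=l_j+2\langle b_j,s_j(m^*)\rangle\qquad\text{with}\qquad h_j\ge a_j+2\langle p_j,s_j(h)\rangle.$$
In a component with $b\le2p$, we have $b\,s(m^*)\le Cp\,s(h)$. In a component with $b>2p$, we have $|y|>b/2>p$, so (5) gives $b\,s(m^*)\le2v_iy^2\le Ca_j$. Thus $m_j^*\le Ch_j$. ∎

### G. Proof of Theorem 2

**Step 1: a round takes a lower point to a lower point or to $m^*$.** By the proof of Proposition 1, $m_1$ and $m_2$ are lower points. If the trial is accepted, (9) gives $m''\le m^*$. So $m=\max\{m_2,m''\}$ satisfies $0\le m\le m^*$ and lies in $\Omega$.

Where $m_j=m''_j$, equation (6) gives
$$g_j(m)\ge g_j^{y(m')}(m)=\big(H_{m'}(m-m'')\big)_j\ge0.$$
The remaining coordinates are treated in the same way, using $y(m_1)$. Hence $g(m)\ge0$.

Suppose that $e=m^*-m\ne0$ and $\rho=\rho(H_m)\ge1$, with left eigenvector $\mu\ge0$. Then
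$$0\ge\mu^TN_me\ge\mu_1|s_1(e)|^2/v_0,$$
so $\mu_1=0$. Since $\rho\mu_1\ge\mu^Ta$, we have $y_j=0$ whenever $\mu_j>0$. Then $\mu^TH(0)=\rho\mu^T$, which is impossible.

The sweeps of Appendix C also carry out the spectral test. They succeed when $\rho(H_{m'})<1$, so a singular pivot means rejection. A round therefore costs $O(J)$.

**Step 2: global progress.** A round ends between $m_2$ and $m^*$. Part (a) follows from Lemma 4, applied with the vector $D$ of Appendix E and with $D=h^*$. For the latter, Lemma 5 gives $N^*h^*\ge0$, $m^*\le Ch^*$ and $\|h^*\|\le1$, so
$$\|m^*-m^{(k)}\|\le C(2/3)^{2k}.\tag{15}$$

**Step 3: the errors align with $h^*$.** In Steps 3–5, $O(\cdot)$ hides a factor $C$. Put $e_n=m^*-m_n$ and $E_n=\|e_n\|$ for $n=0,1,2$. Part (b) is trivial if $E_0\ge1/C$ or $E_2\le E_0^{5/4}$. We therefore assume that $E_0\le1/C$, with $C$ as large as needed, and that $E_2>E_0^{5/4}$. Put $\xi=E_0^{3/4}$.

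Define the bilinear map
$$\Phi_j(x,x')=\big\langle s_j(x)+y_j^*w_i(x),\ s_j(x')+y_j^*w_i(x')\big\rangle/v_i^*.$$
For $m=m^*-e\in\Omega$, (7) and Taylor's theorem give
$$N_m=N^*+2\Phi(e,\cdot)+O(\|e\|^2),\qquad R(m,e)=\Phi(e,e)+O(\|e\|^3).\tag{16}$$
By (9), for $n=0,1$,
$$N^*e_{n+1}+2\Phi(e_n,e_{n+1})=\Phi(e_n,e_n)+O(E_n^3).\tag{17}$$
Thus $N^*e_n=O(E_0^2)=O(\xi E_n)$ for $n=1,2$. Multiplying by $\lambda^{*T}$ gives $\chi^*=O(\xi)$.

Next, $g(m_0)=N^*e_0+O(E_0^2)$ is nonnegative, so $\|g(m_0)\|\le\lambda^{*T}g(m_0)=O(\xi E_0)$. Hence $N^*e_0=O(\xi E_0)$ as well. By (10),
$$e_n=E_n\big(h^*+O(\xi)\big),\qquad n=0,1,2.\tag{18}$$
Since $\|h^*\|=1-\chi^*\ge1/2$, line 1 alone gives
$$A:=\lambda^{*T}\Phi(h^*,h^*)\ge|s_1(h^*)|^2/v_0\ge1/C.$$

**Step 4: the stepsize is accurate.** Put $q=\chi^*/A\ge0$. Multiplying (17) by $\lambda^{*T}$ and using (18),
$$(q+2E_n)E_{n+1}=E_n^2\big(1+O(\xi)\big),\qquad n=0,1.$$
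Recall that $\nu_n=E_n-E_{n+1}$. The case $n=0$ gives
$$\nu_0\ge E_0/3,\qquad\nu_0^2=E_1(q+E_1)\big(1+O(\xi)\big).$$
The case $n=1$ gives $\nu_1/E_1=u+O(\xi)$, where $u=(q+E_1)/(q+2E_1)\in[\frac12,1)$. Therefore $\nu_1^2/\nu_0^2=u(1-u)+O(\xi)$, and
$$1+\sqrt{(1-4\nu_1^2/\nu_0^2)_+}=2u+O(\sqrt\xi).$$
Also $\Delta(m_1)=e_1-e_2=E_1(uh^*+O(\xi))$. Put $\gamma=\nu_0^{1/4}E_1\le E_0^{5/4}$. The trial error is then
$$e'=m^*-m'=E_1\big(\nu_0^{1/4}h^*+O(E_0^{3/8})\big)=\gamma\big(h^*+O(E_0^{1/8})\big).\tag{19}$$

**Step 5: the trial is accepted.** By (14) and (19), $w(e')\ge0$. Since $m'\ge0$, we have $m'\in\Omega$. Let primes mark the quantities of Lemma 5 at $m'$. Then $h'=h^*+O(\gamma)$. By (10), (16) and (19),
$$\chi'\,\lambda^{*T}a'=\lambda^{*T}N_{m'}h'=\chi^*\|h'\|+2\gamma\big(A+O(E_0^{1/8})\big)\ge\gamma A.$$
Hence $\chi'\ge\gamma/C$. The identity $\lambda'^TN_{m'}=\chi'\mathbf 1^T$ now shows that $\rho(H_{m'})<1$. Together with (9), it gives
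$$\|m^*-m''\|=\lambda'^TR(m',e')/\chi'\le C\gamma\le CE_0^{5/4}.$$
This proves (b).

**Step 6: counting rounds.** Let $K$ be the constant in (b), and put $\epsilon_k=K^4\|m^*-m^{(k)}\|$. Then $\epsilon_{k+1}\le\epsilon_k^{5/4}$. By (15), $\epsilon_k\le1/2$ after an absolute multiple of $\log_2\kappa$ rounds. The three errors in (c) are at most $C\|m^*-m^{(k)}\|$, so (c) follows. Corollary 1 is its contrapositive. ∎

### H. Proof of Proposition 2

Write $S_1=z_1P$ and $d=(1-\delta)/4$. Then $P=d+l_1$ and $v_1=1-d-P$. Iteration (8) is Newton's method for $P=d+P^2$, started at $P_0=d$. Since $d+\delta d^2\le1/4$, the raised demand has a solution with $v_1\ge1/4$, so the margin is $\delta$.

The roots are $P^\pm=(1\pm\sqrt\delta)/2$. The Newton map is increasing below $P^-$, so shorter steps leave the iterates below the full-step ones.

A full step squares the ratio $(P^--P)/(P^+-P)$. At $P_0$ this ratio equals $\vartheta^2$, where $\vartheta=P^-/P^+\ge e^{-4\sqrt\delta}$. The voltage error after $k$ steps is therefore at least
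$$\sqrt\delta\,\exp\big(-2^{k+3}\sqrt\delta\big).$$
As $v_1^*\le1$ and $\varepsilon\le\delta$, relative error $\varepsilon$ requires $2^{k+3}\sqrt\delta\ge\frac12\ln(1/\varepsilon)$. This is the stated bound. For $\delta=0$ the equation is $(P-\frac12)^2=0$, and each full step halves the error. ∎
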